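# Zero Generalization Error and Occam's Razor for Random Interpolators on Deterministic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a random interpolator of a two-layer tanh network attains zero generalization error without any randomness in the training inputs. Yoshida, Ishikawa and Imaizumi showed that $m+r(d+1)+2$ samples suffice for a student of width $m$ and a teacher of width $r$, provided the inputs are drawn independently from a density on $\mathbb R^d$. For $d\ge3$, we show that the same number suffices for *every* set of inputs in general position and almost every teacher. With two samples fewer, recovery has probability zero. The result covers inputs on a single curve, and designs of unbounded size that still admit wrong interpolators. For arbitrary labels that can be fitted at width $r$, we show that at the same sample size a random interpolator uses at most $2r(d+1)/(d-2)$ of its neurons. The proofs combine the Ax–Schanuel theorem with valuations.

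## 1 Introduction

One explanation for the success of over-parameterized networks is that most parameters which fit the training data already generalize. Experiments with gradient-free sampling support this view (Chiang et al., 2023), as do counting arguments for narrow teachers (Buzaglo et al., 2024).

Yoshida et al. (2025) proved an exact version for analytic models. Once the sample size exceeds the codimension of the set of teacher-equivalent parameters, almost every interpolator computes the teacher. In their proof, each fresh random input lowers the dimension of the set of wrong interpolators.

This argument needs inputs with a full-dimensional density. It does not apply to quantized or deliberately chosen inputs. For inputs on a low-dimensional manifold, it gives no information off that manifold, and some wrong interpolators may survive however many samples are added. We therefore ask:

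> *What does a random interpolator select when the data are not random?*

### 1.1 Our Result

We study two-layer tanh networks with input dimension $d\ge3$ and width $m$. The only assumption on the inputs is that any $d+1$ of them are affinely independent.

**Theorem 1 (Informal statement of Theorems 3 and 4).** *Fix any $n\ge m+r(d+1)+2$ inputs in general position.*

1. *For almost every teacher of width $r$, a random interpolator equals the teacher on all of $\mathbb R^d$ with probability $1$.*
2. *For every label vector that can be fitted at width $r$, a random interpolator has at most $2r(d+1)/(d-2)$ nonzero output weights with probability $1$.*

Our contributions are the following.

1. We show that the worst design in general position meets the sample bound known for random designs, and that this bound is optimal up to one sample (Theorem 3).
2. We prove an Occam's razor for arbitrary labels (Theorem 4). On sufficiently large datasets, the selected width is within a factor $d/(d-1)$ of the minimum. It equals the minimum if that is at most $d-2$ (Theorem 5).
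3. We obtain exact generalization off a data manifold and from quantized inputs (Corollaries 6 and 7).
4. We bound the Jacobian rank along an *arbitrary* analytic family of networks (Proposition 10). This bound replaces the randomness of the data.

### 1.2 Related Works

**Random interpolators.** The closest work is Yoshida et al. (2025). We use their sampling model and their construction that pads the teacher with unused neurons. Their Theorem 6 gives the bound $m+r(d+1)+2$ for every teacher and almost every design. We treat every design in general position and almost every teacher; Section 5.3 shows that some teachers must then be excluded. Buzaglo et al. (2024) obtain small in-distribution error from independent samples by counting copies of a narrow teacher. Madhow and Wang (2026) pursue this approach for ReLU networks.

**Geometry and identifiability.** Cooper (2021) computes the dimension of the interpolator set for generic labels. Zhang et al. (2023) study local recovery, and Madden and Thrampoulidis (2024) compute Jacobian ranks, both for generic inputs. Sontag (2002) and Sarangi et al. (2026) identify models from finitely many generic inputs. Grohs and Trödler (2026) characterize when the realization map of a tanh network has full rank. We know of no earlier recovery theorem at our sample size that holds for all designs in general position, even when $m=r$.

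**Proof techniques.** Our transcendence input is the theorem of Ax (1971). The use of valuations to measure dimension goes back to Bieri and Groves (1984), and Gallinaro (2023) applies tropical methods to exponential equations. Our degeneration of tangent spaces is in the spirit of Draisma (2008). Lemma 11 adapts the contact-locus argument of Chiantini and Ottaviani (2012). Lemma 12 uses predimension minimization as in Zilber (2005).

### 1.3 Notation

We write $[n]=\{1,\dots,n\}$, $\tilde x=(x,1)$, and $\mathbf 1$ for the all-ones vector. A *manifold* is a connected real analytic submanifold of a Euclidean space. The dimension of a countable union of manifolds is the largest of their dimensions, and $\dim\varnothing=-\infty$.

## 2 Preliminaries

### 2.1 Regression Problem with Fixed Design

**Model.** A network of width $R\ge0$ is
$$f(x;\theta)=a_0+\sum_{j=1}^R a_j\tanh(v_j\cdot\tilde x),\qquad v_j=(w_j,b_j)\in\mathbb R^{d+1}.$$
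It has $N_R=R(d+2)+1$ parameters. A *signed permutation* reorders the neurons and replaces some pairs $(a_j,v_j)$ by $(-a_j,-v_j)$. It does not change the function. The student has width $m$ and parameter space $\Theta=[-B,B]^{N_m}$, where $B>0$.

**Data.** The inputs $x_1,\dots,x_n\in\mathbb R^d$ and the labels $y\in\mathbb R^n$ are fixed. We put
$$F_R(\theta)=(f(x_i;\theta))_{i\in[n]}.$$
In the teacher–student setting, $y=F_r(\theta^*)$ for some $r\le m$ and $\theta^*\in(-B,B)^{N_r}$.

### 2.2 General Position

The following assumption is in force throughout.

**Assumption 1.** *We have $d\ge3$, and any $d+1$ or fewer of the vectors $\tilde x_1,\dots,\tilde x_n$ are linearly independent.*

## 3 Interpolator and Active Part

### 3.1 Predictor with Random Interpolator

Following Yoshida et al. (2025), we define the interpolating parameter set and the teacher-equivalent set by
$$\hat\Theta_n=\{\theta\in\Theta:F_m(\theta)=y\},\qquad \bar\Theta=\{\theta\in\Theta:f(\cdot;\theta)=f(\cdot;\theta^*)\text{ on }\mathbb R^d\}.$$
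A *random interpolator* $\hat\theta_n$ has any law that is absolutely continuous with respect to the Hausdorff measure of dimension $\dim\hat\Theta_n$ on $\hat\Theta_n$.

A parameter in $\bar\Theta$ has zero generalization error under every test distribution. By analyticity, any other parameter has positive squared error under every test distribution with a density.

### 3.2 Active Part

Neuron $j$ is *active* if $a_j\ne0$. Deleting the other neurons gives the *active part* of a network. The active part of an interpolator lies in one of the sets
$$Z_R(y)=\{\theta\in\mathbb R^{N_R}:F_R(\theta)=y,\ a_1\cdots a_R\ne0\},\qquad 0\le R\le m.$$
We say that the data are *fitted at width $r$* if $r\le m$ and $y\in F_r([-B,B]^{N_r})$.

**Lemma 2.** *Suppose that the data are fitted at width $r$. If $E\subset Z_R(y)$ and $\dim E<(R-r)(d+1)$, then the active part of $\hat\theta_n$ avoids $E$ with probability $1$.*

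*Proof.* Padding a fitting network with $m-r$ inactive neurons gives $\dim\hat\Theta_n\ge(m-r)(d+1)$. The interpolators with active part in $E$ lie in a set of dimension $\dim E+(m-R)(d+1)$, which is smaller. ∎

## 4 Generalization Error Analysis

All our results involve the number
$$\kappa(r)=m+r(d+1)+1=N_r+(m-r).$$

### 4.1 Main Theorem

**Theorem 3 (Zero generalization error on every design).** *Fix inputs satisfying Assumption 1, and let $r\le m$. For Lebesgue-almost every teacher $\theta^*\in(-B,B)^{N_r}$, the following hold.*

1. *If $n>\kappa(r)$, then with probability $1$ the active part of $\hat\theta_n$ is a signed permutation of $\theta^*$. In particular, $\mathbb P(\hat\theta_n\in\bar\Theta)=1$.*
2. *If $n<\kappa(r)$, then $\mathbb P(\hat\theta_n\in\bar\Theta)=0$.*

The proof is in Appendix C. Yoshida et al. (2025) call the least $n$ that gives zero generalization error almost surely the *strong sample complexity*. Along any sequence of inputs in general position, it is therefore $\kappa(r)$ or $\kappa(r)+1$ for almost every teacher.

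### 4.2 Analysis for Arbitrary Label Case

We now allow both the inputs and the labels to be chosen adversarially. The next two theorems are proved in Appendices D and E.

**Theorem 4 (Occam's razor).** *Suppose that the data are fitted at width $r$ and $n>\kappa(r)$. With probability $1$, the number of active neurons of $\hat\theta_n$ is at most*
$$\frac{2(d+1)}{d-2}\,r.$$

The sampler does not know $r$ and has no penalty on width. The factor improves once $n$ also exceeds a constant that is independent of the student.

**Theorem 5 (Minimum width).** *There is a constant $n_0(r,d)$ with the following property. Let $r$ be the least width of any network that interpolates the data, and suppose that $m$ and $B$ are large enough for the data to be fitted at width $r$. If $n>\max\{\kappa(r),n_0(r,d)\}$, then with probability $1$ the function $f(\cdot;\hat\theta_n)$ is a network of width at most $rd/(d-1)$. If moreover $r\le d-2$, then $\hat\theta_n$ has exactly $r$ active neurons with probability $1$.*

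### 4.3 Proof Outline with Moving Neurons

Since no random sample is available to lower the dimension, we reveal *neurons* one at a time. Consider an analytic family of interpolators with all neurons active. Given the earlier neurons, $v_j$ ranges over a manifold of some codimension $\delta_j$.

The main estimate says that, whatever this manifold is, neuron $j$ adds at least $d-\delta_j$ to the Jacobian rank until the rank reaches $n$. If the codimension of the family is below $n$, it is thus at least $\sum_j(d-\delta_j)$. It is also at least $\sum_j\delta_j$. An active neuron therefore costs at least $d/2$ dimensions on average, while an inactive neuron costs one. This gives Theorem 4.

For Theorem 3 we also let the teacher vary. The enlarged family has so few constraints that no extra active neuron is possible. A Hessian computation then identifies the remaining $r$ neurons with those of the teacher.

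## 5 Application for Practical Designs

### 5.1 Inputs on a Low-Dimensional Manifold

**Corollary 6.** *Let $\mathcal M\subset\mathbb R^d$ be a manifold that lies in no hyperplane; it may be a curve. Let $n>\kappa(r)$ inputs have a joint density on $\mathcal M^n$. Almost surely, the design is such that a random interpolator recovers almost every teacher of width $r$ on all of $\mathbb R^d$.*

*Proof.* The function $\det(\tilde x_1,\dots,\tilde x_{d+1})$ is analytic and not identically zero on $\mathcal M^{d+1}$. Hence Assumption 1 holds almost surely. ∎

### 5.2 Quantized Inputs

**Corollary 7.** *Let $p\ge n>\kappa(r)$ with $p$ prime, and let $x_i=(i,i^2,\dots,i^d)\bmod p$, viewed in $\{0,\dots,p-1\}^d$. On this design, a random interpolator recovers almost every teacher of width $r$.*

*Proof.* The determinants in Assumption 1 are nonzero modulo $p$ by Vandermonde's formula. ∎

### 5.3 Designs with Wrong Interpolators

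Let $B>2$ and $g(x)=\tanh x^{(1)}-2\tanh x^{(2)}$. The manifold $\{g=0\}$ lies in no hyperplane, so it contains designs in general position of every size.

On these designs, if $m\ge r+2$, every teacher $f^*$ has the wrong interpolators $f^*+\varepsilon g$ for small $\varepsilon\ne0$. Thus $\hat\Theta_n\ne\bar\Theta$ for all $n$, and no argument that treats all interpolators alike can prove Theorem 3.

The teacher $g$ itself produces zero labels on these designs. For $n\ge m+2$, Theorem 4 with $r=0$ shows that a random interpolator is the zero function. Hence "almost every teacher" cannot be replaced by "every teacher".

## 6 Conclusion

For two-layer tanh networks, general position of the inputs is enough for a random interpolator to select a narrow network. It recovers almost every teacher at the sample size previously established for random data. We leave open the case $n=\kappa(r)$, the optimal factor in Theorem 4, dimensions $d\le2$, and deeper networks. Our results concern the sampling law and do not provide an efficient sampler.

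## A Basic Tools

We use four known facts.

**(A1) Stratification** (Bierstone and Milman, 1988). A set defined by finitely many analytic equations and inequalities in an open set is a countable union of manifolds. A given analytic map can be assumed to have constant rank on each piece: remove the locus where the rank drops and use induction on dimension.

**(A2) Ax–Schanuel** (Ax, 1971). Let $z_1,\dots,z_n$ be analytic functions on a manifold, and let $\ell$ be the dimension of their $\mathbb Q$-span modulo constants. Then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})\ge\ell+\max\operatorname{rank}Dz.$$

**(A3) Valuations.** If $K=\mathbb R(u_1,\dots,u_n)$, with all $u_i\ne0$, has transcendence degree $\tau$, then it has a real valuation $\nu$, trivial on $\mathbb R$, such that the $\nu(u_i)$ span a $\mathbb Q$-space of dimension at least $\tau$. To obtain it, assign rationally independent values to a transcendence basis chosen among the $u_i$, and extend the resulting monomial valuation to the finite extension $K$.

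**(A4) Uniform finiteness** (Khovanskii, 1991). Let a subset of $\mathbb R^d$ be defined by conditions $G=0$ and $G\ne0$, where each $G$ is a polynomial in $x$ and in functions $\tanh(v\cdot\tilde x)$. Its number of connected components is bounded in terms of $d$, the number and degrees of the polynomials, and the number of these functions.

## B Rank along a Family of Networks

Put $z_i(v)=v\cdot\tilde x_i$ and $\varphi(v)=(\tanh z_i(v))_{i\in[n]}$. Let $T_v\subset\mathbb R^n$ be spanned by $\varphi(v)$ and its $d+1$ partial derivatives. If all neurons are active, then
$$\operatorname{im}DF_R(\theta)=\mathbb R\mathbf 1+T_{v_1}+\dots+T_{v_R}.\tag{1}$$

### B.1 A constrained neuron

**Lemma 8.** *Let $U\subset\mathbb R^n$ be a subspace and $M\subset\mathbb R^{d+1}$ a manifold of codimension $\delta$. For some $v\in M$,*
$$\dim(U+T_v)\ge\min\{n,\ \dim U+d-\delta\}.$$

*Proof.* If $n\le d+1$, then $T_v=\mathbb R^n$. So let $n>d+1$, and assume that $q=\min\{n-\dim U,d-\delta\}$ is positive.

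**Step 1: A valuation with few ties.** Regard $z_i$ and $u_i=e^{2z_i}$ as functions on $M$, and let $K=\mathbb R(u_1,\dots,u_n)$. Define
$$P=z(\mathbb R^{d+1}),\qquad V=\{k\in\mathbb Z^n:k\cdot z\text{ is constant on }M\}^\perp\subset\mathbb R^n.$$
The linear map $z$ is injective, and $z(M)$ lies in a translate of $V\cap P$. Hence $\operatorname{trdeg}\mathbb R(z)\le\dim(V\cap P)$, and (A2) gives
$$\operatorname{trdeg}K\ge\dim V+\dim M-\dim(V\cap P).$$

Take $\nu$ from (A3). Put $\zeta_i=\nu(u_i)$, and let $\Lambda\subset\mathbb R^n$ be the smallest subspace defined over $\mathbb Q$ that contains $\zeta$. Then $\dim\Lambda\ge\operatorname{trdeg}K$. If $k\cdot z$ is constant, then so is $\prod_i u_i^{k_i}$, and $k\cdot\zeta=0$. Thus $\Lambda\subset V$, and
$$\dim(\Lambda\cap P)\ge\dim\Lambda+\dim(V\cap P)-\dim V\ge\dim M.$$
So $\Lambda\cap P$ has codimension at most $\delta$ in $P$.

Let $J\subset[n]$ with $|J|\le d+1$. By general position, $P$ projects onto $\mathbb R^J$, so the projection of $\Lambda$ has dimension at least $|J|-\delta$. Every rational relation among the $\zeta_i$ holds on $\Lambda$. Therefore the numbers $\zeta_i$, $i\in J$, span a $\mathbb Q$-space of dimension at least $|J|-\delta$. In particular, they have at least that many distinct nonzero absolute values.

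Put $g_i=\tanh'z_i=4u_i/(1+u_i)^2$ and $\omega_i=\nu(g_i)$. When $\zeta_i\ne0$, we have $\omega_i=|\zeta_i|$. So $\omega$ takes at least $|J|-\delta$ values on $J$. Taking $|J|=q+\delta+1\le d+1$ gives
$$\text{any $q$ level sets of $\omega$ contain at most $q+\delta\le d$ indices in total.}\tag{2}$$

**Step 2: A nonzero minor.** Order the samples so that $\omega_1\le\dots\le\omega_n$. Gaussian elimination gives $c^1,\dots,c^q\in U^\perp$ whose first nonzero entries are at distinct positions $i_1<\dots<i_q$. The vectors
$$Y_l=g_{i_l}^{-1}\sum_i c^l_i\,g_i\,\tilde x_i\in K^{d+1}$$
have entries of nonnegative valuation. In the residue field, $Y_l$ reduces to a combination of the $\tilde x_i$ with $i\ge i_l$ and $\omega_i=\omega_{i_l}$, in which $\tilde x_{i_l}$ has a nonzero coefficient.

By (2), all the $\tilde x_i$ that occur are linearly independent. The reductions are triangular, hence independent, so the $Y_l$ are independent over $K$. The matrix with rows $\nabla_v\langle c^l,\varphi(v)\rangle=g_{i_l}Y_l$ therefore has rank $q$ at some point of $M$. ∎

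### B.2 A free neuron

**Lemma 9.** *Let $U\subset\mathbb R^n$ be a subspace containing $\mathbf 1$. For almost every $v\in\mathbb R^{d+1}$, the following hold.*

1. *$\dim(U+T_v)=\min\{n,\dim U+d+2\}$.*
2. *If $n-\dim U\ge d+3$, then for some $c\perp U+T_v$ the Hessian of $\langle c,\varphi(\cdot)\rangle$ at $v$ is nonsingular.*
3. *If $n\ge d+4$, then for some $c\perp\mathbb R\mathbf 1+T_v$ the vectors $\sum_ic_ix_i$ and $\sum_ic_i\varphi_i(v)x_i$ are linearly independent.*

*Proof.* Choose $v^0$ such that the $z_i(v^0)$ are distinct and negative, and order them decreasingly. Let $v=\lambda v^0$ with $\lambda\to\infty$, and put $p_i=(1+\varphi_i(v))/2$. Then $p_1\to0$ and $p_{i+1}/p_i\to0$. Modulo $\mathbf 1$, the space $T_v$ is spanned by the columns of the matrix with rows $(p_i(1-p_i)\tilde x_i,\ p_i^2)$.

Take a basis $c^0,c^1,\dots$ of $U^\perp$ whose first nonzero entries equal $1$ and are at positions $i_0<i_1<\cdots$. Write $\varepsilon_l=p_{i_l}$ and $\xi_l=x_{i_l}$. For every polynomial $G$ and integer $s\ge1$,
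$$\sum_ic^l_i\,p_i^s\,G(x_i,p_i)=\varepsilon_l^s\,(G(\xi_l,0)+o(1)).\tag{3}$$

**Step 1: The rank.** Pair the first $\min\{n-\dim U,d+2\}$ basis vectors with the columns above. Divide row $l$ by $\varepsilon_l$, and then the last column by $\varepsilon_0$. The rows converge to $(\tilde\xi_0,1),(\tilde\xi_1,0),(\tilde\xi_2,0),\dots$, which are independent. An analytic minor is thus nonzero somewhere, hence almost everywhere. This proves the first claim.

**Step 2: The Hessian.** Pair $c^0,\dots,c^{d+2}$ with the same $d+2$ columns. The signed maximal minors define a combination $c(v)\perp U+T_v$ that is analytic in $v$ and nonzero for large $\lambda$. By analyticity, it suffices to verify each remaining claim for $c(v)$ at one value of $\lambda$.

After rescaling, write $c=\sum_l(\mu_l/\varepsilon_l)c^l$ with $\|\mu\|=1$, and pass to a subsequence on which $\mu\to\bar\mu$. By (3), orthogonality reads
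$$\sum_l\mu_l(\tilde\xi_l+o(1))=0,\qquad\sum_l\mu_l\varepsilon_l(1+o(1))=0.$$
Hence $\bar\mu_0=0$, and $(\bar\mu_1,\dots,\bar\mu_{d+2})$ is an affine dependence among $\xi_1,\dots,\xi_{d+2}$. By general position, this dependence is unique up to scale and has no zero entry. Moreover, $\mu_0\varepsilon_0=-(\bar\mu_1+o(1))\varepsilon_1$.

We have $\tanh''z_i=8p_i(1-p_i)(1-2p_i)$. Using orthogonality and (3), the blocks of the Hessian divided by $8$ are
$$\begin{aligned}
H_{ww}&=Q+o(1),\qquad Q=\sum_{l\ge1}\bar\mu_l\xi_l\xi_l^\top,\\
H_{wb}&=-2\sum_ic_ip_i^2(1-p_i)x_i=O(\varepsilon_1),\\
H_{bb}&=2\sum_ic_ip_i^3=-2(\bar\mu_1+o(1))\,\varepsilon_0\varepsilon_1.
\end{aligned}$$
If $Q\eta=0$, then $(\bar\mu_l\,\eta\cdot\xi_l)_{l\ge1}$ is again an affine dependence. So $\eta\cdot\xi_l$ does not depend on $l\ge1$, and $\eta=0$. Thus $Q$ is invertible. The Schur complement $H_{bb}+O(\varepsilon_1^2)$ is nonzero because $\varepsilon_1/\varepsilon_0\to0$. This proves the second claim.

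**Step 3: The two moments.** Apply Step 2 with $U=\mathbb R\mathbf 1$ and $c^l=e_{l+1}-e_n$, where $e_i$ are the coordinate vectors. Then
$$\sum_ic_ix_i=\varepsilon_{d+2}^{-1}\big(\bar\mu_{d+2}(x_{d+3}-x_n)+o(1)\big),$$
$$\sum_ic_ip_ix_i=\sum_ic_ip_i^2x_i=\varepsilon_1\big(\bar\mu_1(x_2-x_1)+o(1)\big).$$
Since $d\ge3$, the four points $x_1,x_2,x_{d+3},x_n$ are affinely independent. As $\varphi_i=2p_i-1$, the third claim follows. ∎

### B.3 The rank of a network

Define $\gamma(0)=d+2$, and $\gamma(\delta)=\max\{d-\delta,0\}$ for $\delta\ge1$.

**Proposition 10.** *Let $Z\subset\mathbb R^{N_R}$ be a manifold on which all neurons are active. There are integers $\delta_1,\dots,\delta_R\ge0$ and a nonempty open subset of $Z$ on which the projection to $(v_1,\dots,v_R)$ has rank $R(d+1)-\sum_j\delta_j$ and*
$$\operatorname{rank}DF_R\ge\min\Big\{n,\ 1+\sum_j\gamma(\delta_j)\Big\}.$$
*In particular, $\sum_j\delta_j\le\operatorname{codim}Z$. Here $DF_R$ is the full Jacobian on $\mathbb R^{N_R}$.*

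*Proof.* Let $\pi_j(\theta)=(v_1,\dots,v_j)$ and $U_j=\mathbb R\mathbf 1+T_{v_1}+\dots+T_{v_j}$. Shrink $Z$ so that each $\pi_j|_Z$ has constant rank $\rho_j$ and each $U_j$ has constant dimension. Put $\rho_0=0$ and $\delta_j=d+1-(\rho_j-\rho_{j-1})$.

On a small piece of a fiber of $\pi_{j-1}$, the space $U_{j-1}$ is fixed and $v_j$ sweeps out a manifold of codimension $\delta_j$. Lemmas 8 and 9 give
$$\dim U_j\ge\min\{n,\dim U_{j-1}+\gamma(\delta_j)\}.$$
Induction and (1) give the rank bound. The last inequality follows from $\dim Z\le\rho_R+R+1$. ∎

## C Proof of Theorem 3

We first treat two networks of equal width.

**Lemma 11.** *Let $n>N_r$, and let $\psi$ be an analytic diffeomorphism between nonempty open subsets of $\mathbb R^{N_r}$ with $F_r\circ\psi=F_r$. Then $\psi(\theta^*)$ is a signed permutation of $\theta^*$ for some $\theta^*$.*

*Proof.* The case $r=0$ is trivial. For $r\ge1$, Lemma 9 and Fubini's theorem show that almost every parameter has the following properties.

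- (a) All neurons are active, and $DF_r$ has rank $N_r$.
- (b) Each $v_j$ is a nondegenerate critical point of $\langle c,\varphi(\cdot)\rangle$ for some $c\perp\operatorname{im}DF_r$.
- (c) Each $v_j$ satisfies the third claim of Lemma 9.

For (b), we take $U=\mathbb R\mathbf 1+\sum_{l\ne j}T_{v_l}$, which has codimension at least $d+3$. The three properties define an open set, because the orthogonal complements vary continuously under (a). We shrink the domain so that both $\theta^*$ and $\theta=\psi(\theta^*)$ have them.

**Step 1: The feature spans agree.** By the chain rule, $\operatorname{im}DF_r(\theta)=\operatorname{im}DF_r(\theta^*)$. By (1), this space is unchanged when only $a^*$ varies. During such a variation, $v_j$ remains a critical point of the function in (b), so it cannot move.

Differentiating $F_r(\theta)=F_r(\theta^*)$ in $a_l^*$ now puts $\varphi(v_l^*)$ in $W=\operatorname{span}(\mathbf 1,\varphi(v_1),\dots,\varphi(v_r))$. By (a), the vectors $\mathbf 1,\varphi(v_1^*),\dots,\varphi(v_r^*)$ form a basis of $W$.

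**Step 2: The neurons are paired.** Fix $j$ and write $\varphi(v_j)=\alpha_0\mathbf 1+\sum_{l\ge1}\alpha_l\varphi(v_l^*)$, with analytic coefficients. Differentiating in $v_l^*$ gives
$$\alpha_lT_{v_l^*}\subset W+T_{v_j}.$$
Modulo $W$, the right side has dimension $d+1$, and the spaces $T_{v_l^*}$ are independent and have dimension $d+1$ each. Since $\varphi(v_j)\notin\mathbb R\mathbf 1$, exactly one $\alpha_l$ with $l\ge1$ is nonzero, and its index is locally constant.

Thus locally $\varphi(v_j)=\alpha_0\mathbf 1+\alpha\varphi(v_l^*)$ with $\alpha\ne0$. Differentiating this identity and comparing dimensions gives $\mathbb R\mathbf 1+T_{v_j}=\mathbb R\mathbf 1+T_{v_l^*}$.

**Step 3: Paired neurons coincide.** Let $s=\varphi(v_l^*)$, and take $c$ from (c) at $v_l^*$. It annihilates both tangent spaces, so
$$\sum_ic_i(1-s_i^2)x_i=0,\qquad\sum_ic_i\big(1-(\alpha s_i+\alpha_0)^2\big)x_i=0.$$
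Eliminating $s_i^2$ gives
$$(1-\alpha^2-\alpha_0^2)\sum_ic_ix_i=2\alpha\alpha_0\sum_ic_is_ix_i.$$
By (c), $\alpha_0=0$ and $\alpha=\pm1$. Since $\tanh$ is odd and injective and the $\tilde x_i$ span $\mathbb R^{d+1}$, we get $v_j=\pm v_l^*$. Independence of the features shows that $j\mapsto l$ is a bijection and that the output parameters match. ∎

*Proof of Theorem 3.* Suppose first that $n>\kappa(r)$. By Lemma 9, $DF_r(\theta^*)$ has rank $N_r$ for almost every $\theta^*$. Let $E_R(\theta^*)$ be the set $Z_R(F_r(\theta^*))$, with the signed permutations of $\theta^*$ removed when $R=r$. By Lemma 2, it suffices to show that for each $R\le m$ and almost every $\theta^*$,
$$\dim E_R(\theta^*)<h(d+1),\qquad h=R-r.\tag{4}$$

**Step 1: Letting the teacher vary.** Suppose that (4) fails on a non-null set. Apply (A1) to
$$\{(\theta^*,\theta):\operatorname{rank}DF_r(\theta^*)=N_r,\ \theta\in E_R(\theta^*)\}$$
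and its projection to $\theta^*$. The pieces on which this projection has rank below $N_r$ have null image. So on some piece the projection is a submersion, with fibers of dimension at least $\max\{0,h(d+1)\}$.

The projection of that piece to $\theta$ is an immersion, because a tangent vector $(\dot\theta^*,0)$ satisfies $DF_r\dot\theta^*=0$. Locally its image is a manifold $Z\subset\mathbb R^{N_R}$ with
$$\dim Z\ge N_r+\max\{0,h(d+1)\}.$$
Hence $h\ge0$ and $\operatorname{codim}Z\le h$. The restriction $F_R|_Z$ has rank $N_r$, so on $Z$,
$$\operatorname{rank}DF_R\le N_r+h\le\kappa(r)<n.$$

**Step 2: There are no extra neurons.** Since $d\ge3$, we have $\gamma(\delta)\ge d+2-d\delta$ for every integer $\delta\ge0$. Proposition 10 gives
$$N_r+h\ge1+R(d+2)-dh=N_r+2h.$$
Thus $h=0$, and $Z$ is open. The piece is then locally the graph of a diffeomorphism $\psi$ with $F_r\circ\psi=F_r$. Lemma 11 contradicts the definition of $E_r$. This proves (4) and the first claim.

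**Step 3: Below the threshold.** Applying (4) to any one design of size $\kappa(r)+1$ in general position shows that $\dim\bar\Theta\le(m-r)(d+1)$ for almost every teacher.

Now let $n<\kappa(r)$. For almost every teacher, $DF_r$ has rank $\min\{n,N_r\}$. Append $m-r$ inactive neurons with $v_j\in(-B,B)^{d+1}$. While the image of the Jacobian is a proper subspace $U$, we can choose $\varphi(v_j)\notin U$. Otherwise $T_v\subset U$ on an open set, contrary to Lemma 9.

We obtain an interpolator in the interior of $\Theta$ at which $DF_m$ has rank $n$. Hence
$$\dim\hat\Theta_n\ge N_m-n>N_m-\kappa(r)=(m-r)(d+1)\ge\dim\bar\Theta,$$
so $\bar\Theta$ has probability zero. ∎

## D Proof of Theorem 4

Let $R\le m$, and let $Z\subset Z_R(y)$ be a manifold of dimension at least $(R-r)(d+1)$. By (A1) and Lemma 2, it suffices to bound $R$. We have
$$\operatorname{codim}Z\le R+r(d+1)+1\le\kappa(r)<n.\tag{5}$$
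Since $F_R$ is constant on $Z$, its Jacobian has rank at most $\operatorname{codim}Z$ there. Proposition 10 gives
$$\operatorname{codim}Z\ge1+\sum_j(d-\delta_j).$$
On $Z$, the bias $a_0$ is determined by the other parameters. The fibers of the projection to $(v_1,\dots,v_R)$ therefore have dimension at most $R$, so
$$\operatorname{codim}Z\ge1+\sum_j\delta_j.$$
Adding these two bounds and using (5) yields $Rd\le2R+2r(d+1)$. ∎

## E Proof of Theorem 5

Call a network *reduced* if all $a_j\ne0$, all $w_j\ne0$, and $v_j\ne\pm v_l$ for $j\ne l$.

**Lemma 12.** *There is a constant $n_1(R,d)$ with the following property. If $n>n_1(R,d)$ and $t\mapsto\theta(t)$ is an analytic curve of reduced networks of width $R$ on which $F_R$ is constant, then every $w_j(t)$ is constant.*

*Proof.* Suppose that $\dot w_1(t_0)\ne0$. Let $A\subset\mathbb R^d$ be the closed set of points $x$ at which $f(x;\theta(t))$ does not depend on $t$. It contains the inputs, and a hyperplane contains at most $d$ inputs. So it suffices to cover $A$ by a number of hyperplanes bounded in terms of $R$ and $d$.

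Write $z_j(x,t)=v_j(t)\cdot\tilde x$. Let $A'$ be obtained from $A$ by removing the at most $R^2$ hyperplanes $z_j(x,t_0)=\pm z_l(x,t_0)$, $j\ne l$.

**Step 1: $A'$ has boundedly many components.** We use the dimension count of Sontag (2002). The set
$$\{(x,t_1,\dots,t_{d+1}):x\notin A,\ f(x;\theta(t_k))=f(x;\theta(t_0))\text{ for all }k\}$$
has countable fibers over $x$, so it has dimension at most $d$ by (A1). Its projection therefore misses some $(t_1,\dots,t_{d+1})$. The corresponding $d+1$ equations define $A$, and (A4) applies to $A'$.

**Step 2: Each component lies in a hyperplane.** For finite $S\subset A'$, let $\Gamma_S$ be the $\mathbb Q$-span, modulo constants, of the functions $z_j(x,\cdot)$ with $x\in S$ and $j\in[R]$. Let $K_S$ be the field generated over $\mathbb R$ by the coordinates of $\theta(\cdot)$ and the functions $e^{2z_j(x,\cdot)}$, $x\in S$. By (A2), the integer $\operatorname{trdeg}K_S-\dim\Gamma_S$ is nonnegative. Choose $S$ to minimize it.

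Fix $x\in A'$. The classes of the $z_j(x,\cdot)$ modulo $\Gamma_S$ generate a free abelian group of some rank $s$. Choose integer combinations $\eta_1,\dots,\eta_s$ of these functions that represent a basis, and put $Y_l=e^{2\eta_l}$. Then
$$e^{2z_j(x,\cdot)}=\beta_jY^{k_j},\qquad k_j\in\mathbb Z^s,$$
where the $\beta_j$ are positive analytic functions that are algebraic over $K_S$.

By minimality, adjoining $x$ to $S$ raises the transcendence degree by at least $s$. So the $Y_l$ are algebraically independent over $K_S(\beta_1,\dots,\beta_R)$. Since $x\in A$, the identity
$$a_0+\sum_ja_j\Big(1-\frac{2}{1+\beta_jY^{k_j}}\Big)=f(x;\theta(t_0))$$
holds with the $Y_l$ treated as indeterminates.

Suppose that $s\ge1$. Evaluate the coefficients at $t_0$ and substitute $Y_l=\tau^{\lambda_l}$, where $\lambda\in\mathbb Z^s$ separates the distinct vectors among $0,\pm k_1,\dots,\pm k_R$. After changing the signs of some neurons, all exponents $e_j=\lambda\cdot k_j$ are nonnegative. The pairs $(e_j,\beta_j(t_0))$ are distinct because $x\in A'$.

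Take $j$ with $e_j$ maximal, so that $e_j\ge1$. Its term has a pole at
$$\tau=\beta_j(t_0)^{-1/e_j}\exp(\pi\sqrt{-1}/e_j).$$
The poles of a term with smaller exponent have different arguments. The poles of another term with the same exponent have a different modulus. So this pole cannot cancel, a contradiction.

Thus $s=0$ for every $x\in A'$. Since $\Gamma_S$ is countable, the nonconstant affine function $x\mapsto\dot w_1(t_0)\cdot x+\dot b_1(t_0)$ takes only countably many values on $A'$. It is therefore constant on each component. ∎

*Proof of Theorem 5.* By Theorem 4, only $R\le8r$ need be considered. Put $n_0(r,d)=\max_{R\le8r}n_1(R,d)$.

Group the neurons with $w_j\ne0$ into classes under $v_j=\pm v_l$. Call a class *cancelled* if its signed output weights sum to zero. Decompose $Z_R(y)$ into manifolds on each of which the classes, their signs, the cancelled classes, and the set of neurons with $w_j=0$ are fixed. By Lemma 2, it suffices to consider a piece $Z$ with $\dim Z\ge(R-r)(d+1)$.

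On $Z$, let there be $R'$ uncancelled classes, $R_1$ cancelled classes, and $R_0$ neurons with $w_j=0$. Then
$$R\ge R'+R_0+2R_1.\tag{6}$$
Merging each class and absorbing the constant neurons into $a_0$ gives a reduced network of width $R'$ with the same function. By Lemma 12, its input weights are constant on $Z$. Hence $(v_1,\dots,v_R)$ varies in dimension at most $R'+R_0+R_1(d+1)$.

The vectors $\mathbf 1,\varphi(v_1),\dots,\varphi(v_R)$ span a space containing $y$. By minimality of $r$, this space has dimension at least $r+1$. Given the $v_j$, the output parameters therefore vary in dimension at most $R-r$. Comparing with the lower bound on $\dim Z$ gives
$$(R-r)d\le R'+R_0+R_1(d+1).\tag{7}$$
Together, (6) and (7) imply
$$(d-1)(R'+R_0+R_1)\le rd,$$
which is the first claim.

If $r\le d-2$, then $R'+R_0+R_1<r+1$. Since $R'\ge r$, we have $R'=r$ and $R_0=R_1=0$. Now (7) reads $(R-r)d\le r$, so $R=r$. ∎
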